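\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Log}{Log}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Velocity bias cancellation by motion\\in the constant-gain single direction filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether motion alone can remove the effect of a constant velocity bias on the constant-gain filter that estimates a position in $\rr^n$, $n\geq2$, from one direction. We prove that the direction can steer the filter's bias sensitivity matrix to any value. Consequently, along suitable smooth periodic motions, the position error sampled once per period tends to zero for every constant bias. The least period needed to cancel $r\geq2$ independent biases, measured in filter time constants, lies between two towers of $r-2$ exponentials, and exceeds $10^{17}$ for $r=3$. These results disprove the invertibility lemma behind the observer of Le~Bras, Hamel, Mahony and Samson. A change of gain restores that observer's convergence under persistent excitation.
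\end{abstract}

\section{Introduction}

Position estimation from a bearing and a velocity has been studied extensively in navigation and target localisation. The simplest solution integrates the velocity and pulls the estimate, with a constant gain $k$, towards the line spanned by the measured direction $y$ \cite{Deghat,LeBras}. It converges exponentially when $y$ is persistently exciting and the velocity is exact. Sensor biases are usually handled by estimating them, with Kalman filters \cite{Batista}, Riccati observers \cite{HamelSamson}, or parameter estimation techniques \cite{Yi}. For uncompensated perturbations, the available results bound the size of the error in terms of the excitation \cite{Deghat,LeBras,Chitour}.

The error that a constant bias $a$ causes in the simple filter is $Ma$, where
\[
\dot M=I-k(I-yy^\top)M .
\]
Sensitivity equations of this kind are classical in bias filtering \cite{Friedland} and adaptive observer design \cite{Zhang}. Le~Bras, Hamel, Mahony and Samson \cite{LeBras} make an original use of this one. They invert $M$ and feed the direction of $M^{-1}y$ to a second copy of the filter. Their Lemma~3.3 asserts that $M$ never becomes singular, which would mean that no motion can hide a bias from the filter, even for an instant.\footnote{Statement numbers refer to the arXiv versions of \cite{LeBras,HamelSamson}. The subject is taken up again in \cite{Chapter}, whose text we have not consulted.} This raises a question that does not seem to have been considered: how many independent biases can a motion cancel, and how long does it take?

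The present paper answers this question. We show that $M$ can be steered from any matrix to any other, so that all biases can be cancelled at once. The main result is that the least period $T_{n,r}$ needed to cancel an $r$-dimensional space of biases, starting from $M(0)=0$, satisfies
\[
\exp_{r-2}(40)\leq kT_{n,r}\leq\exp_{r-2}(C),\qquad 2\leq r\leq n .
\]
Here $\exp_j$ is the $j$-fold iterate of the exponential and $C$ is an absolute constant. The lower bound comes from an inequality between consecutive singular values of $M$. The same inequality shows that, when $k\|M(0)\|\leq2$, the singular values of $kM$ have the exact worst-case growth $kt$, $\ln kt$, $\ln\ln kt$, and so on. We also show that the observer of \cite{LeBras} can escape in finite time for every tuning, and we repair it.

Section~\ref{sec:prelim} sets up the problem and exhibits the first singularities of $M$. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:observer} their consequences for observer design. Section~\ref{sec:conclusions} concludes. Two technical lemmas are proved in the Appendix.

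\section{Problem description}\label{sec:prelim}

Consider, in dimension $n\geq2$, the system and filter
\begin{align}
\dot x&=v+a,\qquad y=x/|x|\in S^{n-1},\label{system}\\
\dot{\hat x}_1&=v-k\pi_y\hat x_1,\qquad \pi_y=I-yy^\top,\label{filter}
\end{align}
where $v$ and $y$ are measured, $a$ is an unknown constant, and $k>0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\be_1,\dots,\be_n$ for the canonical basis. Directions $y(\cdot)$ are at least piecewise continuous.

Let $\Phi(t,s)$ be the transition matrix of $\dot\xi=-k\pi_y\xi$. It has norm at most one for $t\geq s$. The \emph{sensitivity} is the solution of
\begin{equation}\label{M}
\dot M=I-k\pi_yM,\qquad M(0)=M^0 .
\end{equation}
Since $\pi_yx=0$, the error $\tilde x_1=x-\hat x_1$ is
\begin{equation}\label{error}
\tilde x_1(t)=\Phi(t,0)\big(\tilde x_1(0)-M^0a\big)+M(t)a .
\end{equation}
Replacing $t$ by $kt$ and $M$ by $kM$ reduces \eqref{M} to the case $k=1$. This normalisation is used in all proofs and constructions outside Section~\ref{sec:observer}.

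\begin{definition}
A direction is \emph{persistently exciting} if $\int_t^{t+\delta}\pi_y\dd s\geq\mu I$ for some $\delta,\mu>0$ and all $t$. A \emph{loop} is a $C^\infty$, periodic, nonconstant direction.
\end{definition}

Every loop is persistently exciting, because $\pi_yb\equiv0$ with $b\neq0$ forces a continuous $y$ to be constant. Every loop also comes from a bounded motion that avoids the origin, for instance $x=y$. Under persistent excitation there are $c_0,\gamma>0$ such that \cite[Lemma 5]{Loria}
\begin{equation}\label{uges}
\|\Phi(t,s)\|\leq c_0e^{-\gamma(t-s)},\qquad t\geq s .
\end{equation}

A \emph{hold} is a time interval on which $y$ is constant, and a \emph{schedule} is a finite sequence of holds. A hold of duration $t$ acts by
\begin{equation}\label{hold}
M-I\ \longmapsto\ e^{-t\pi_y}(M-I)+t\,yy^\top .
\end{equation}

\subsection{Invertibility analysis}

Lemma~3.3 of \cite{LeBras} claims that $M$ stays invertible when $M^0$ is symmetric positive definite and $y$ is persistently exciting. Its proof treats the eigenvalues of $M$ as positive until $\det M$ first vanishes. However, $M$ does not stay symmetric, and its eigenvalues can leave the real axis. Uniform circular motion is already a counterexample.

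\begin{lemma}\label{lem:circle}
Let $y=(\cos\omega t,\sin\omega t,0,\dots,0)^\top$, $k\geq10\omega>0$, and $M^0=2I/k$. Then $\det M<0$ when $\omega t=3\pi/2$.
\end{lemma}
\begin{proof}
The matrix $M$ is block diagonal with lower block $(1+e^{-t})I_{n-2}$, so take $n=2$. Set $y_\perp=\dot y/\omega$ and $\xi=\Phi(t,0)\be_1=py+qy_\perp$. Differentiation shows that
\[
M=2I-\omega^{-1}yy_\perp^\top+\omega^{-1}\xi\be_2^\top,
\]
with $\dot p=\omega q$, $\dot q=-\omega p-q$, $p(0)=1$ and $q(0)=0$. The ratio $\kappa=-q/p$ obeys $\dot\kappa=\omega-\kappa+\omega\kappa^2$. Since $\omega\leq0.1$, it stays in $[0,1.1\omega]$, and
\begin{equation}\label{ppos}
p(t)\geq e^{-1.1\omega^2t}>0 .
\end{equation}
At $\omega t=3\pi/2$ one has $p>0.59$ and
\[
M=\begin{pmatrix}2&q/\omega\\1/\omega&2-p/\omega\end{pmatrix}.
\]
Its determinant is $4-(p/\omega)(2-\kappa/\omega)\leq4-5.9\times0.9<0$.
\end{proof}

In the plane, with a scalar initial value, one can tell exactly which fields of view rule out a singularity.

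\begin{lemma}
Let $n=2$, $k>0$, $M^0=mI$ with $m>0$, and let $\Gamma\subset S^1$ be a closed arc. Then $M$ stays invertible along every loop in $\Gamma$ if and only if $\Gamma$ has length at most $\pi/2$.
\end{lemma}
\begin{proof}
For $n=2$, $\Delta=\det M$ satisfies $\dot\Delta=\tr M-\Delta$. If the length is at most $\pi/2$, rotate $\Gamma$ into the first quadrant. The off-diagonal entries of $-\pi_y$ are then nonnegative, so $\Phi$ and $M$ have nonnegative entries. Hence $\dot\Delta\geq-\Delta$ and $\Delta>0$.

Otherwise choose $y_0,y_1\in\Gamma$ with $y_0^\top y_1<0$. Hold $y_0$ for a time $\ell$, turn within $\Gamma$ to $y_1$ at rate $0.1$, and hold $y_1$. Count time from the end of the first hold, and put $\xi(t)=\Phi(t,0)y_0$. By \eqref{hold}, as $\ell\to\infty$ one has $M/\ell\to\xi y_0^\top$ and $\Delta/\ell\to D$ uniformly on bounded intervals, where $\dot D=y_0^\top\xi-D$ and $D(0)=1$. During the last hold $\xi$ tends to $py_1$, with $p>0$ by \eqref{ppos}. Thus $D$ becomes negative, and so does $\Delta$ for large $\ell$. This strict inequality survives smoothing the motion and closing it into a loop in $\Gamma$.
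\end{proof}

\section{Sensitivity analysis}\label{sec:main}

We first bound the singular values of $M$, then determine its reachable values, and finally combine the two. Put $\Log s=\max(4,\ln s)$. The $j$-fold iterates of $\Log$ and $\exp$ are denoted by $\Log_j$ and $\exp_j$, with $j=0$ giving the identity.

\subsection{Singular values}

\begin{lemma}\label{lem:svd}
Let $B\in\rr^{n\times r}$ be constant, and let $\dot U=B\pm\pi_yU$. The ordered singular values $\sigma_i$ of $U$ are locally Lipschitz. At almost every time, the positive ones have orthonormal left and right singular vectors $u_i,w_i$ such that
\[
\dot\sigma_i=u_i^\top Bw_i\pm(1-\rho_i)\sigma_i,
\]
where $\rho_i=(y^\top u_i)^2$ and hence $\sum_i\rho_i\leq1$.
\end{lemma}
\begin{proof}
Singular values are Lipschitz functions of the matrix. Consider a time at which $U$ and all the $\sigma_i$ are differentiable. The right derivatives of a group of equal eigenvalues of $U^\top U$ are the eigenvalues of the compression of $\frac{d}{dt}(U^\top U)$ to their eigenspace \cite[Ch.~II, Th.~5.4]{Kato}. Choose the $w_i$ to diagonalise these compressions, and set $u_i=Uw_i/\sigma_i$. Then $\dot\sigma_i=u_i^\top\dot Uw_i$, which is the stated formula.
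\end{proof}

The following schedule will show that our bounds are sharp. For $1\leq j\leq n$ and $\ell\geq1$, the \emph{$(j,\ell)$-staircase} holds $\be_1,\dots,\be_j$ in turn, for the durations $t_i$ defined by
\[
\tau_{j+1}=0,\qquad t_i=\ell e^{\tau_{i+1}},\qquad\tau_i=\tau_{i+1}+t_i .
\]
By \eqref{hold}, the $i$th hold creates a term $t_i\be_i\be_i^\top$, which the later holds multiply by $e^{-\tau_{i+1}}$. With $\Phi$ its transition matrix, the staircase therefore acts by
\begin{equation}\label{stair}
M\ \longmapsto\ I+\Phi(M-I)+\ell\sum_{i\leq j}\be_i\be_i^\top .
\end{equation}
Since $\tau_j=\ell$ and $\tau_i+\ln4\ell\leq4\ell e^{\tau_{i+1}}=\exp(\tau_{i+1}+\ln4\ell)$, its length satisfies
\begin{equation}\label{length}
\tau_1\leq\exp_{j-1}(\ell+\ln4\ell).
\end{equation}

\begin{theorem}\label{th:log}
Assume $k\|M^0\|\leq2$. Let $\sigma_1\geq\dots\geq\sigma_n$ be the singular values of $kM$, and let $\bar\sigma_j(t)=\max_{[0,t]}\sigma_j$. For every direction, every $t\geq0$ and every $j<n$,
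\begin{equation}\label{key}
\big(\sigma_j(t)-1\big)\,e^{\sigma_{j+1}(t)-1}\leq1+\bar\sigma_j(t).
\end{equation}
Consequently $\bar\sigma_{j+1}\leq\Log\bar\sigma_j$, and for all $j\leq n$
\begin{equation}\label{logs}
\sigma_j(t)\leq\Log_{j-1}(2+kt).
\end{equation}
For fixed $j$, the supremum of $\sigma_j(t)$ over all directions is $(1+o(1))\Log_{j-1}(kt)$ as $t\to\infty$.
\end{theorem}
\begin{proof}
Set $P=\sigma_j-1$, $Q=\sigma_{j+1}-1$ and $W=Pe^Q$. Let $\Omega$ be the open set of times at which $Q>0$ and $PQ>1$. The assumption on $M^0$ gives $0\notin\Omega$.

On $\Omega$, apply Lemma~\ref{lem:svd} with $B=I$ and write $\rho=\rho_{j+1}$. Since $1-\rho_j\geq\rho$, almost everywhere
\[
\dot P\leq1-\rho(P+1),\qquad\dot Q\leq1-(1-\rho)(Q+1).
\]
It follows that
\[
\dot W=e^Q(\dot P+P\dot Q)\leq e^Q(1-\rho)(1-PQ)\leq0 .
\]

Outside $\Omega$ one has $W\leq\sigma_j+1$. This is clear if $Q\leq0$. If $Q>0$ and $PQ\leq1$, then $Q\leq1$ because $Q\leq P$, and $W\leq P(1+2Q)\leq P+2$. For $t\in\Omega$, compare $W(t)$ with its value at the last earlier time outside $\Omega$. This proves \eqref{key}.

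If $\sigma_{j+1}\geq4$, then \eqref{key} gives $\bar\sigma_j\geq3e^{\sigma_{j+1}-1}-1\geq e^{\sigma_{j+1}}$. Hence $\bar\sigma_{j+1}\leq\Log\bar\sigma_j$. Moreover $\|\Phi\|\leq1$ gives $\bar\sigma_1(t)\leq2+t$, and \eqref{logs} follows.

Finally, for large $t$ choose $\ell$ so that the $(j,\ell)$-staircase has length $t$. Then $\sigma_j(t)\geq\ell-4$ by \eqref{stair}, and $\ell\geq(1-o(1))\Log_{j-1}t$ by \eqref{length}.
\end{proof}

If $y$ is also persistently exciting, \eqref{uges} gives $\bar\sigma_1\leq2+kc_0/\gamma$, an estimate of the type found in \cite[Lemma 3.2]{LeBras}. The theorem refines it to $\sigma_j\leq\Log_{j-1}(2+kc_0/\gamma)$. At each instant there is thus a hyperplane of biases whose amplification is at most logarithmic in $kc_0/\gamma$.

\subsection{Reachable values}

For a set $A=\{i_1,\dots,i_d\}$ of $d\geq2$ indices, put $f_A=d^{-1/2}\sum_{i\in A}\be_i$. The \emph{probe} of $A$ consists of consecutive holds of unit duration at $\be_{i_1},\dots,\be_{i_d},f_A,\be_{i_1}$. A schedule is \emph{rich} if it contains the probes of some sets that together cover $\{1,\dots,n\}$. Two technical lemmas, both stated for $k=1$, are needed.

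\begin{lemma}\label{lem:steer}
(i) For each invertible $G\in\rr^{n\times n}$ there is $c\geq1$ with the following property. If
\[
L\geq c\big(1+\|M^0\|+\|M^1-LG\|\big),\quad T\geq\exp_{n-1}(cL),
\]
then a rich schedule of length exactly $T$ steers $M^0$ to $M^1$.

(ii) For each $M^1$ and $R$ there is $T_0$ such that, whenever $T\geq T_0$ and $\|M^0\|\leq R$, a rich schedule of length exactly $T$ steers $M^0$ to $M^1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:steer}.
\end{proof}

\begin{lemma}\label{lem:smooth}
If a rich schedule of length $T$ steers $M^0$ to $M^1$, then some $T$-periodic loop also gives $M(T)=M^1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\begin{theorem}\label{th:reach}
Let $n\geq2$, $k>0$ and $M^0,M^1\in\rr^{n\times n}$. For every sufficiently large $T$ there is a $T$-periodic loop along which the solution of \eqref{M} satisfies $M(T)=M^1$.
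\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:steer}(ii) and \ref{lem:smooth}.
\end{proof}

For $M^0=M^1=0$ the sensitivity is $T$-periodic, and \eqref{error} and \eqref{uges} give
\[
\tilde x_1(jT)=\Phi(T,0)^j\,\tilde x_1(0)\longrightarrow0\qquad(j\to\infty)
\]
for every $a$. Along this motion the filter \eqref{filter} is asymptotically exact at the sampling instants, although it has no bias state.

\subsection{Cancellation time}

Take $M^0=0$. By \eqref{error}, $\ker M(T)$ is the space of biases that have no effect on the error at time $T$. Let $T_{n,r}$ be the infimum of the $T>0$ for which some $T$-periodic loop gives $\dim\ker M(T)\geq r$.

\begin{theorem}\label{th:tower}
There is an absolute constant $C$ such that, for all $k>0$ and $2\leq r\leq n$,
\[
\exp_{r-2}(40)\leq kT_{n,r}\leq\exp_{r-2}(C).
\]
More generally, let $y$ be any piecewise continuous direction, and let $M^0$ be symmetric with $0\leq kM^0\leq2I$. If $T>0$ and $\dim\ker M(T)\geq r\geq2$, then $kT\geq\exp_{r-2}(40)$.
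\end{theorem}
\begin{proof}
\emph{Lower bound.} We show that $r$ singular values can vanish together only if $r-1$ of them were large earlier. Let $B\in\rr^{n\times r}$ have orthonormal columns in $\ker M(T)$, and set $U(s)=-M(T-s)B$. With $y$ read backwards in time,
\[
\dot U=B+\pi_yU,\qquad U(0)=0 .
\]
Let $\Psi$ be the transition matrix of $\dot\xi=\pi_y\xi$. Because $\|\pi_y-I/2\|=1/2$, the direction of a nonzero solution $\xi$ turns at speed at most $1/2$. For a unit vector $w$ and $b=Bw$, the vector $\Psi(s,s')b$ therefore makes an angle at most $(s-s')/2$ with $b$. Since $U(s)w=\int_0^s\Psi(s,s')b\dd s'$, for $0<s\leq\min(T,\pi)$ we get
\begin{equation}\label{cone}
b^\top Uw>0,\qquad b^\top Uw\geq\cos(s/2)\,|Uw| .
\end{equation}
As $b^\top U(T)w=-b^\top M^0b\leq0$, this forces $T>\pi$.

Let $p\geq q$ be the two smallest singular values of $U$, and let $g=\sqrt{pq}$. They are positive on $(0,\pi]$ by \eqref{cone}. Lemma~\ref{lem:svd} and \eqref{cone} give, almost everywhere on this interval,
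\begin{align*}
\dot p&\geq\cos(s/2)+(1-\rho_{r-1})p,\\
\dot q&\geq\cos(s/2)+(1-\rho_r)q .
\end{align*}
Using $p+q\geq2g$ and $\rho_{r-1}+\rho_r\leq1$, we obtain $\dot g\geq\cos(s/2)+g/2$. At $s=\pi$, therefore, $q\geq2$ and
\[
g\geq\int_0^\pi e^{(\pi-s)/2}\cos(s/2)\dd s=1+e^{\pi/2}>5.8 .
\]
It follows that
\[
(p-1)e^{q-1}=(g^2-q)\,\frac{e^{q-1}}{q}>41 .
\]
Indeed, the middle expression is at least $30.6\,e/2$ if $q\leq3$, and at least $(g^2-g)e^2/3>68$ if $q\geq3$.

Since $B$ has orthonormal columns, the singular values of $M(T-\pi)$ satisfy $\sigma_{r-1}\geq p$ and $\sigma_r\geq q$. Now \eqref{key} yields $\bar\sigma_{r-1}(T-\pi)\geq40$. Applying $\bar\sigma_{j+1}\leq\Log\bar\sigma_j$ for $j=r-2,\dots,1$ gives
\[
\exp_{r-2}(40)\leq\bar\sigma_1(T-\pi)\leq2+T-\pi<T .
\]

\emph{Upper bound.} Call $T$ \emph{sufficient in dimension $d$} if, for each $m\in[0,1]$, a rich schedule in $\rr^d$ of length $T$ steers $mI$ to $0$. Let $c$ be the constant of Lemma~\ref{lem:steer}(i) for $G=-I_2$. Lemma~\ref{lem:steer}(ii) provides sufficient times $T_2,T_3\geq2c$ in dimensions two and three.

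Suppose that $T_d\geq2c$ is sufficient in dimension $d$, and put
\[
L=e^{T_d}-1\geq2c,\qquad T'=\exp(ce^{T_d}).
\]
Start from $mI$ in $\rr^d\times\rr^2$. While $y$ lies in one factor, $M$ stays block diagonal, and the block $N$ of the other factor obeys $\dot N=I-N$.

First use Lemma~\ref{lem:steer}(i) to steer the planar block to $-LI_2$ in time $T'$. The other block becomes $m'I_d$, with $m'=1-(1-m)e^{-T'}\in[0,1]$. Next steer $m'I_d$ to zero in time $T_d$. Meanwhile the planar block becomes
\[
\big(1-e^{-T_d}(L+1)\big)I_2=0 .
\]
The combined schedule is rich, so $T_{d+2}=T_d+T'$ is sufficient in dimension $d+2$. With $\beta=\ln(c+1)\leq T'$,
\[
\exp_2(T_d+\beta)=T'\exp(e^{T_d})\geq T'(2+T_d)\geq T_{d+2}+\beta .
\]
By induction, $T_r+\beta\leq\exp_{r-2}(C)$ for all $r\geq2$, where $C=\max(T_2,T_3)+\beta$. Take $m=0$, apply Lemma~\ref{lem:smooth} in $\rr^r$, and embed the resulting loop in $\rr^n$. Then $M(T_r)$ vanishes on $\rr^r\times\{0\}$.
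\end{proof}

In three dimensions, complete cancellation is thus possible but requires $kT\geq e^{40}>10^{17}$.

\section{Observer design}\label{sec:observer}

The observer of \cite{LeBras} consists of \eqref{filter}, equation \eqref{M} with $M^0$ symmetric positive definite, and the dual filter
\begin{equation}\label{dual}
\dot{\hat z}^\star=v^\star-k^\star\pi_{y^\star}\hat z^\star,\qquad k^\star>0,
\end{equation}
where $y^\star=M^{-1}y/|M^{-1}y|$ and $v^\star=M^{-1}(v-M^{-1}\hat x_1)$. With $\zeta=M^{-1}\hat x_1$, the estimates are $\hat x=M\hat z^\star$ and $\hat a=\hat z^\star-\zeta$. The next lemma shows that its convergence theorem \cite[Th.~3.5]{LeBras} cannot be saved by tuning.

\begin{lemma}
For all $k,k^\star>0$ and every symmetric positive definite $M^0$, there is a loop along which $\hat z^\star$ becomes unbounded in finite time, unless $\hat x_1(0)$ belongs to a certain proper affine subspace.
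\end{lemma}
\begin{proof}
Apply Theorem~\ref{th:reach} with a singular $M^1$, take $x=y$, and let $t_0$ be the first time at which $M$ is singular. On $[0,t_0)$ one has $\dot\zeta=v^\star$, so $\dot{\hat a}=-k^\star\pi_{y^\star}\hat z^\star$. If $\hat z^\star$ is bounded on this interval, then so are $\hat a$ and $\zeta$. Hence $\hat x_1(t_0)$ lies in the range of $M(t_0)$. The claim follows because $\hat x_1(t_0)$ is an invertible affine function of $\hat x_1(0)$.
\end{proof}

The dual filter itself can be kept. Replace the gain $k$ in \eqref{filter} and \eqref{M} by the matrix $k^2M$:
\begin{equation}\label{new}
\dot{\hat x}_1=v-k^2M\pi_y\hat x_1,\qquad\dot M=I-k^2M\pi_yM .
\end{equation}
This is the Riccati observer of Hamel and Samson \cite{HamelSamson} for the \emph{unbiased} problem. The point is that its Riccati matrix is also its bias sensitivity.

\begin{theorem}
Consider \eqref{system} with $v$ continuous, $x$ never zero and $y$ persistently exciting. Let $k,k^\star>0$ and let $M^0$ be symmetric positive definite. Then the observer \eqref{dual}--\eqref{new} is defined for all $t\geq0$, and $x-\hat x$ and $a-\hat a$ tend to zero exponentially from all initial estimates.
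\end{theorem}
\begin{proof}
Under these assumptions $M$ is symmetric and $m_1I\leq M\leq m_2I$ for some $m_1,m_2>0$ \cite[Lemma 2.7 and Cor.~2.9]{HamelSamson}. The variable $\eta=x-\hat x_1-Ma$ satisfies $\dot\eta=-k^2M\pi_y\eta$. For $V=\eta^\top M^{-1}\eta$,
\[
\dot V=-k^2|\pi_y\eta|^2-|M^{-1}\eta|^2\leq-V/m_2,
\]
so $\eta$ tends to zero exponentially.

The matrix $M\pi_yM$ is positive semidefinite and annihilates $y^\star$. Hence $M\pi_yM\leq m_2^2\pi_{y^\star}$, and integrating \eqref{new} gives
\[
k^2m_2^2\int_t^{t+2m_2}\pi_{y^\star}\dd s\geq2m_2I-M(t+2m_2)\geq m_2I .
\]
Thus $y^\star$ is persistently exciting.

The proof now ends as in \cite{LeBras}. The identity $\dot\zeta=v^\star$ still holds, so $\tilde a=a-\hat a$ satisfies
\[
\dot{\tilde a}=-k^\star\pi_{y^\star}(\tilde a+M^{-1}\eta).
\]
By \eqref{uges} applied to $y^\star$, the error $\tilde a$ tends to zero exponentially. So does $x-\hat x=\eta+M\tilde a$.
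\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

Motion can give the bias sensitivity of the constant-gain direction filter any value, including zero. The obstacle to using this is time. A direction shields only one line from the filter's contraction, and each further cancelled bias costs one more exponential. In three dimensions, estimating the bias is therefore the practical way to remove it, and the cascade of \cite{LeBras} does so once its first gain is changed. We have not computed the constant $C$. The exact value of $kT_{2,2}$, which decides whether cancellation by motion is of use in the plane, remains open.

\appendix

\subsection{Proof of Lemma \ref{lem:steer}}\label{app:steer}

Every schedule acts by an affine map $M\mapsto\Phi M+S$. We begin with its linear part.

\emph{Claim.} If $\det H>0$, there is a family of schedules, with directions and durations depending smoothly on $\theta$ near $0\in\rr^{n^2}$, such that $\theta\mapsto\Phi_\theta$ is a local diffeomorphism and $\Phi_0=\lambda H$ for some $\lambda>0$.

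Holds at orthonormal directions $y_1,\dots,y_n$, with durations $t_i>0$ of sum $t$, have transition matrix
\[
\textstyle\sum_ie^{t_i-t}\,y_iy_i^\top .
\]
Up to a positive factor, this gives every symmetric positive definite matrix. The choice $y_i=\be_i$, $t_i=i$ gives a diagonal matrix $D$ with distinct positive entries $d_i$. The linear map $(t_i)\mapsto(t_i-t)$ is invertible for $n\geq2$, so all symmetric matrices near $D$ are obtained, with smoothly varying $y_i$ and $t_i$.

At $(D,D)$, the product of two symmetric matrices has differential $(X,Y)\mapsto XD+DY$. This map is onto $\rr^{n\times n}$, because $d_i^2\neq d_j^2$ for $i\neq j$. Restricting to $n^2$ suitable parameters proves the claim for $H=D^2$.

The finite products of symmetric positive definite matrices form a group, and we have just seen that it has nonempty interior. It is therefore the whole connected group of matrices with positive determinant. (This fact is due to Ballantine \cite{Ballantine}; see \cite{Abdelgalil} for its use in bilinear control.) For general $H$, append a fixed schedule whose transition matrix is a positive multiple of $HD^{-2}$. The claim is proved.

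\emph{Part (i).} Let $J=I$ if $\det G>0$, and $J=\diag(-1,1,\dots,1)$ otherwise. Take the family given by the claim for $H=GJ$, and put $\ell=L/\lambda$. The constants $c_1,c_2,c_3$ below depend only on $G$. The schedule has three stages.

The first stage repeats unit holds at $\be_1,\dots,\be_n,f_{\{1,\dots,n\}}$ periodically, up to an adjustable time $t_0\geq n+2$. This makes the schedule rich. The transition matrix over one period has norm at most $e^{1-n}<1$, so $\|M(t_0)\|\leq\|M^0\|+c_1$ for all $t_0$.

The second stage is the $(n,\ell)$-staircase. If $J\neq I$, insert after its first hold a fixed schedule with transition matrix $\lambda'\diag(-1,-1,1,\dots,1)$, $\lambda'>0$, and divide the first duration by $\lambda'$. This reverses the sign of the term $\ell\be_1\be_1^\top$ in \eqref{stair}. In both cases the state reached is
\[
\ell J+E,\qquad\|E\|\leq\|M^0\|+c_2,
\]
with $E$ continuous in $t_0$.

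The third stage is the schedule with parameter $\theta$. It ends at $M^1$ exactly when
\[
\Phi_\theta\Big(J+\frac E\ell\Big)+\frac{S_\theta}\ell=\lambda G+\frac{M^1-LG}\ell .
\]
Regard $E/\ell$, $1/\ell$ and $(M^1-LG)/\ell$ as independent parameters. When they vanish, $\theta=0$ is a solution and the derivative in $\theta$ is invertible. The implicit function theorem gives a continuous, bounded solution $\theta$ on a neighbourhood of zero. For $c$ large, the assumption on $L$ gives $\ell\geq1$ and places the parameters in that neighbourhood for every $t_0$.

The total length is continuous in $t_0$ and tends to infinity with it. By \eqref{length}, its value at $t_0=n+2$ is at most $c_3\exp_{n-1}(3\ell)$, which is at most $\exp_{n-1}(cL)$ for $c$ large. Every length $T\geq\exp_{n-1}(cL)$ is therefore attained.

\emph{Part (ii).} One cycle of unit holds at $\be_1,\dots,\be_n$ acts by $M\mapsto F+e^{1-n}(M-F)$, for a fixed matrix $F$. Suppose first that $G=M^1-F$ is invertible. With $L=e^{j(n-1)}$, a sequence of $j$ cycles steers $F+LG$ to $M^1$. Fix $j$ so large that $L\geq c(1+R+\|F\|)$. By part (i), every $M^0$ of norm at most $R$ can be steered to $F+LG$ in any time that is at least $\exp_{n-1}(cL)$. Appending the $j$ cycles proves (ii) in this case.

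In general, by \eqref{stair}, the $(n,\ell)$-staircase steers
\[
M'=I+\Phi^{-1}\big(M^1-(1+\ell)I\big)
\]
to $M^1$. Since $\|\Phi\|\leq1$, the matrix
\[
\Phi(M'-F)=\Phi(I-F)+M^1-(1+\ell)I
\]
is invertible for large $\ell$. Apply the first case to $M'$ and append the staircase.

\subsection{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

Following a standard approach in geometric control \cite{Agrachev}, we show that the endpoint map has a surjective differential and then perturb the schedule.

Let $h(t)\perp y(t)$ be a smooth variation of the direction, compactly supported in the interiors of the holds. The first variation of $M(T)$ is
\[
\int_0^T\Phi(T,t)\,(hy^\top+yh^\top)\,M\dd t .
\]
Suppose that $\Lambda_T$ is orthogonal to all these matrices for the Frobenius product. Put $\Lambda(t)=\Phi(T,t)^\top\Lambda_T$. Then $\dot\Lambda=\pi_y\Lambda$, and on every hold
\begin{equation}\label{adjoint}
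\pi_y\Lambda M^\top y+\pi_yM\Lambda^\top y=0 .
\end{equation}
Let $s$ be the time elapsed in a hold, and let $\Lambda_0,M_0$ be the values at its start. Then
\begin{align*}
\pi_y\Lambda&=e^s\pi_y\Lambda_0,&M^\top y&=M_0^\top y+sy,\\
\Lambda^\top y&=\Lambda_0^\top y,&\pi_yM&=\pi_y+e^{-s}\pi_y(M_0-I).
\end{align*}
The functions $se^s,e^s,1,e^{-s}$ are linearly independent. The coefficient of $se^s$ in \eqref{adjoint} therefore gives $\pi_y\Lambda_0y=0$. Hence $\Lambda y$ is a multiple of $y$ throughout each hold.

Consider the probe of a set $A$. Its first $d$ holds multiply $\Lambda$ on the left by diagonal matrices. At the end of these holds one thus has $\Lambda\be_i=\lambda_i\be_i$ for every $i\in A$. At that instant $\Lambda f_A$ is a multiple of $f_A$, so the $\lambda_i$ have a common value $\lambda$. One time unit later,
\[
\Lambda\be_{i_1}=\lambda\big(e\,\be_{i_1}-(e-1)d^{-1/2}f_A\big).
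\]
The last hold of the probe requires this vector to be a multiple of $\be_{i_1}$, so $\lambda=0$. The columns of $\Lambda$ indexed by $A$ vanish at one instant, hence at all instants. Since the schedule is rich, $\Lambda_T=0$.

We can therefore choose variations $h_1,\dots,h_{n^2}$ whose images form a basis of $\rr^{n\times n}$. Let $y^\epsilon$ be a smooth $T$-periodic direction that agrees with the schedule outside the $\epsilon$-neighbourhoods of $0$, $T$ and the switching times. It exists because $S^{n-1}$ is connected. Let $y^0$ be the schedule itself, and let $\mathcal E_\epsilon(\theta)$ be the value of $M(T)$ produced by
\[
\frac{y^\epsilon+\sum_l\theta_lh_l}{\big|y^\epsilon+\sum_l\theta_lh_l\big|}.
\]
The map $\mathcal E_0$ is a local diffeomorphism at $0$, with $\mathcal E_0(0)=M^1$. On a small closed ball about $0$, the continuous maps $\mathcal E_\epsilon$ converge uniformly to $\mathcal E_0$, by Gronwall's inequality. For small $\epsilon$, the map
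\[
\theta\longmapsto\mathcal E_0^{-1}\big(M^1+\mathcal E_0(\theta)-\mathcal E_\epsilon(\theta)\big)
\]
sends this ball into itself. By Brouwer's theorem it has a fixed point, at which $\mathcal E_\epsilon(\theta)=M^1$. The corresponding direction extends smoothly with period $T$. If the ball is small enough, this direction passes close to two distinct basis vectors, so it is a loop.

\begin{thebibliography}{99}

\bibitem{LeBras}
F.~Le~Bras, T.~Hamel, R.~Mahony, and C.~Samson, ``Observer design for position and velocity bias estimation from a single direction output,'' arXiv:1503.07680, 2015.

\bibitem{Deghat}
M.~Deghat, I.~Shames, B.~D.~O. Anderson, and C.~Yu, ``Localization and circumnavigation of a slowly moving target using bearing measurements,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.

\bibitem{Batista}
P.~Batista, C.~Silvestre, and P.~Oliveira, ``Globally exponentially stable filters for source localization and navigation aided by direction measurements,'' \emph{Systems Control Lett.}, vol.~62, 2013.

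\bibitem{HamelSamson}
T.~Hamel and C.~Samson, ``Riccati observers for position and velocity bias estimation from either direction or range measurements,'' arXiv:1606.07735, 2016. See also \emph{Automatica}, vol.~82, pp.~137--144, 2017.

\bibitem{Yi}
B.~Yi, C.~Jin, and I.~R. Manchester, ``Globally convergent visual-feature range estimation with biased inertial measurements,'' arXiv:2112.12325, 2021.

\bibitem{Chitour}
Y.~Chitour, P.~Mason, and D.~Prandi, ``Worst exponential decay rate for degenerate gradient flows subject to persistent excitation,'' \emph{SIAM J. Control Optim.}, vol.~59, 2021.

\bibitem{Friedland}
B.~Friedland, ``Treatment of bias in recursive filtering,'' \emph{IEEE Trans. Automat. Control}, vol.~14, 1969.

\bibitem{Zhang}
Q.~Zhang, ``Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems,'' \emph{IEEE Trans. Automat. Control}, vol.~47, 2002.

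\bibitem{Chapter}
F.~Le~Bras, T.~Hamel, R.~Mahony, and C.~Samson, ``Observers for position estimation using bearing and biased velocity information,'' in \emph{Sensing and Control for Autonomous Vehicles}. Springer, 2017.

\bibitem{Loria}
A.~Lor\'{\i}a and E.~Panteley, ``Uniform exponential stability of linear time-varying systems: revisited,'' \emph{Systems Control Lett.}, vol.~47, 2002.

\bibitem{Kato}
T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd~ed. Springer, 1976.

\bibitem{Ballantine}
C.~S. Ballantine, ``Products of positive definite matrices. III,'' \emph{J. Algebra}, vol.~10, 1968.

\bibitem{Abdelgalil}
M.~Abdelgalil and T.~T. Georgiou, ``Collective steering in finite time: controllability on $\mathrm{GL}^+(n,\rr)$,'' arXiv:2411.18766, 2024.

\bibitem{Agrachev}
A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

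\end{thebibliography}
\end{document}
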